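\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\rel}{\mathrm{rel}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumptions}[lemma]{Assumptions}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Optimal Acceptance Rules for Metastable Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a multimodal target and a proposal kernel. Among the acceptance rules that preserve the target, Metropolis-Hastings is the best reversible one. We determine the speed of the best one overall. For a mixture of $k$ components that are individually easy to sample, the optimal relaxation time is given by $k(k-1)$ explicit overlap integrals, up to a factor that does not depend on the separation of the components. For Gaussian random walk proposals at low temperature we find its exact exponent, and one rule that attains this exponent on all the targets we consider. The optimal exponent is at least half that of Metropolis-Hastings, the constant $\frac12$ is sharp, and Metropolis-Hastings is exponentially suboptimal on every mixture of Gaussians with distinct means. In the two-Gaussian example of Mangoubi, Pillai and Smith, Metropolis-Hastings needs time $e^{(2/5+o(1))/\sigma^{2}}$, while the best rule needs time of order $\sigma^{-1}e^{(6-4\sqrt2)/\sigma^{2}}$.
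\end{abstract}

\maketitle

\section{Introduction}

A sampler that is tuned to the width of one mode needs an exponentially long time to find another. Mangoubi, Pillai and Smith \cite{MPS18} propose to compare samplers through the exponent of this time, and study that exponent for a Metropolis-Hastings (MH) chain. Such a chain has two ingredients, a proposal and an acceptance rule. We ask how much of the exponent is due to the second: \textit{if the target and the proposals are kept, how far can the exponent be lowered by accepting differently?}

By Peskun's theorem \cite{Pes73,Tie98}, no reversible rule lowers it. Lifting the MH chain \cite{CLP99} or adding vortices to it \cite{SGS10} leaves the stationary flow out of each set unchanged, and so keeps its bottlenecks. For metastable diffusions, a non-reversible drift that preserves the Gibbs measures improves only the prefactor \cite{LS22}. All of this suggests that the MH exponent is optimal, but it is not.

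Let the target density be a mixture $f=\sum_{i=1}^{k}w_if_i$, and let $q$ be the proposal density. MH lets component $i$ exchange mass with component $j$ at the rate
\[
\iint\min\{w_if_i(x)q(x,y),\;w_jf_j(y)q(y,x)\}\,dx\,dy .
\]
Our first result, Theorem \ref{ThmGeneric}, says that the best rule is governed instead by
\begin{equation}\label{EqOverlap}
\psi_{ij}=\int\min\Big\{\int w_if_i(x)q(x,y)\,dx,\;w_jf_j(y)\Big\}\,dy .
\end{equation}
The reverse proposal has disappeared. It only matters that component $i$ proposes the point $y$ and that component $j$ has room there. This result is non-asymptotic and holds for any proposal density in any dimension. For Gaussian random walk proposals and general low-temperature targets, we then compute the optimal exponent $E_{\opt}$ (Theorem \ref{ThmExponent}) and compare it with the MH exponent:
\[
\tfrac12E_{\MH}\le E_{\opt}\le E_{\MH}.
\]
The first inequality (Theorem \ref{ThmSquareRoot}) is sharp already for four Gaussians in the plane, and the second is strict for every Gaussian mixture with distinct means (Theorem \ref{ThmAllGaussians}).

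Two lines of research are close to ours. The first concerns \textit{non-reversible acceptance and fastest mixing}. Suwa and Todo \cite{ST10} give up detailed balance to reduce rejections. Bierkens \cite{Bie16} describes the invariant rules for a given proposal by their vorticity; these are the memoryless rules over which we optimize. The closest quantitative result we know is due to Lau, Tung and Wang \cite{LTW22}, who extend the fastest mixing problem of \cite{BDX04}. On a finite directed graph with edge capacities, they compare the best spectral gap of a circulation with the directed conductance. Their comparison loses a square and a logarithm, and they also give a refinement involving higher eigenvalues. In the metastable setting we replace the minimum over all sets by the numbers \eqref{EqOverlap}, and our loss does not depend on the size of the bottleneck. The second line consists of \textit{decomposition bounds} for mixtures \cite{MR02,GLR18,Qin26} and \textit{path bounds} at low temperature \cite{HS88}. These analyze a given reversible chain. We use their ways of splitting a variance, but we must also construct the chain and rule out all its competitors.

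The mechanism can be seen in the example of \cite{MPS18}, with target and proposal
\begin{equation}\label{EqProto}
\pi_\sigma=\tfrac12\cN(-1,\sigma^2)+\tfrac12\cN(1,\sigma^2),\qquad Q_\sigma(x,\cdot)=\cN(x,\sigma^2).
\end{equation}
Informally, there are three ways to leave the left mode:
\begin{enumerate}
\item Climb to $0$ in small steps. This takes time about $e^{1/(2\sigma^2)}$.
\item Climb to $-\frac15$ and jump to $\frac15$. This takes time about $e^{2/(5\sigma^2)}$, and it is the best route open to MH.
\item Climb to $1-\sqrt2\approx-0.414$ and jump \textit{uphill} to $3-2\sqrt2\approx0.172$. Such a jump is proposed after time about $e^{(6-4\sqrt2)/\sigma^2}$, where $6-4\sqrt2\approx0.343$.
\end{enumerate}
MH almost always rejects the third jump, because its reversal is attempted far less often. A non-reversible rule can accept it and balance it against its mirror image, which starts from the right mode. The second route also shows that the exponent $\frac12$ stated in \cite{MPS18} has to be corrected; see Remark \ref{RemCorrection}.

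We measure time in proposals, and do not charge for the work of deciding whether to accept. The results therefore describe what can be achieved when the moves are prescribed. They are not a claim that our rules outperform a sampler that is free to change its proposal.

\subsection{Guide to Paper}
Section \ref{SecPrelim} defines acceptance rules and relaxation times. Section \ref{SecGeneric} proves the overlap formula, and Section \ref{SecLowTemp} computes the low-temperature exponents. Gaussian mixtures are treated in Section \ref{SecAppl}. Two technical lemmas are proved in Appendix \ref{SecAppendix}.

\section{Preliminaries}\label{SecPrelim}

\subsection{Basic Notation}
The target $\pi$ has a density $f$ on $\R^d$, and the proposal kernel $Q$ has a density $q(x,y)$. We put
\[
c(x,y)=f(x)q(x,y),\qquad M(x,y)=\min\{c(x,y),c(y,x)\},\qquad (aQ)(y)=\int a(x)q(x,y)\,dx .
\]
A nonnegative $F\in L^1(\R^d\times\R^d)$ is identified with the measure it defines. Its divergence and its Dirichlet form are
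\[
\dv F(x)=\int\big(F(x,y)-F(y,x)\big)\,dy,\qquad
\cE_F(g)=\frac12\iint(g(x)-g(y))^2F(x,y)\,dx\,dy .
\]
The open ball of radius $\rho$ about $x$ is $B(x,\rho)$. We write $u_\sigma\asymp v_\sigma$ if $u_\sigma/v_\sigma$ stays between two positive constants as $\sigma\to0$.

\subsection{Acceptance Rules}

\begin{defn}[Acceptance Rule]
An \textit{acceptance rule} is a Markov kernel $P$ on $\R^d\times\mathcal Z$, for some measurable space $\mathcal Z$, together with an invariant law $\hat\pi$ whose first marginal is $\pi$, such that
\[
P\big((x,z),A\times\mathcal Z\big)\le Q(x,A)\qquad\text{whenever }x\notin A .
\]
The rule is \textit{memoryless} if $\mathcal Z$ is a single point.
\end{defn}

The variable $z$ can hold a momentum or a record of the past. A memoryless rule accepts the proposal $x\to y$ with some probability $\alpha(x,y)$, and we call $F=\alpha c$ its \textit{flux}. Invariance of $\pi$ is equivalent to $\dv F=0$. Thus the fluxes of memoryless rules are exactly the solutions of
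\begin{equation}\label{EqFlux}
0\le F\le c,\qquad \dv F=0 .
\end{equation}
The MH rule has flux $M$, which is the largest symmetric solution. Our lower bounds on relaxation times hold for all rules, and our upper bounds use memoryless ones.

\subsection{Relaxation Times}
Proposals arrive at the times of a Poisson process of rate one. Since $P$ need not be reversible, we define the relaxation time through the operator norm on mean-zero functions, as in \cite{EL24}:
\[
t_{\rel}(P)=\inf\big\{t\ge0:\|e^{t(P-I)}\|_{L^2_0(\hat\pi)}\le e^{-1}\big\}.
\]
Always $t_{\rel}(P)\ge\frac12$, because $\|P-I\|\le2$. For a memoryless rule with flux $F$, the function $g_t=e^{t(P-I)}g$ satisfies $\frac{d}{dt}\|g_t\|^2=-2\cE_F(g_t)$. Hence
\begin{equation}\label{IneqPoincare}
t_{\rel}(P)\le\inf\{C:\Var_\pi(g)\le C\,\cE_F(g)\text{ for all }g\in L^2(\pi)\}.
\end{equation}
For a reversible rule this is an equality, and both sides are the reciprocal of the spectral gap of $I-P$. We write $t_{\MH}$ for the relaxation time of the MH rule, and $t_{\opt}$ for the infimum of $t_{\rel}(P)$ over all acceptance rules.

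\section{Generic Bounds for the Best Rule}\label{SecGeneric}

The only thing we ask of the target is that each of its modes, taken alone, is easy to sample.

\begin{assumptions}\label{AssumMix}
There are $k\ge2$ and $1\le T<\infty$ for which the following hold.
\begin{enumerate}
\item \textbf{Mixture Form:} $\pi=\sum_{i=1}^kw_i\pi_i$, where $w_i>0$ and $\pi_i$ is a probability measure with density $f_i$.
\item \textbf{Mixing Within Components:} With $M_i(x,y)=\min\{f_i(x)q(x,y),f_i(y)q(y,x)\}$,
\begin{equation}\label{IneqLocal}
\Var_{\pi_i}(g)\le T\,\cE_{M_i}(g)\qquad\text{for all }i\text{ and all }g\in L^2(\pi_i).
\end{equation}
\end{enumerate}
\end{assumptions}

The components may overlap. They may also be the restrictions of $\pi$ to the pieces of a partition, as in \cite{MPS18}. Throughout the paper, $I$ ranges over the nonempty proper subsets of $\{1,\dots,k\}$. With $w(I)=\sum_{i\in I}w_i$ and $\psi_{ij}$ as in \eqref{EqOverlap}, set
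\[
\Psi=\min_I\frac{\sum_{i\in I,\,j\notin I}\psi_{ij}}{\min\{w(I),1-w(I)\}} .
\]

\begin{thm}[Optimal Relaxation Time and Overlaps]\label{ThmGeneric}
Under Assumptions \ref{AssumMix},
\[
\frac1{4\Psi}\le t_{\opt}\le\frac{25k^4T}{\Psi},
\]
and some memoryless rule satisfies the upper bound.
\end{thm}

\subsection{A Bound for Every Rule}
A rule cannot move more mass to $y$ than is proposed, nor more than the target puts there. The next lemma turns this observation into a bound.

\begin{lemma}[Overlap Bound]\label{LemmaLower}
Let $f=a+b$ with $a,b\ge0$ and $w=\int a\in(0,1)$. Then
\[
t_{\opt}\ge\frac{(1-e^{-1})\,w(1-w)}{\int\min\{aQ,b\}} .
\]
\end{lemma}

\begin{proof}
Fix a rule $P$ and a time $t$, and let $\rho=\|e^{t(P-I)}\|_{L^2_0(\hat\pi)}$. Let $\{X_s\}_{s\ge0}$ be the position of the stationary chain, and $N$ the number of times it changes during $[0,t]$. Put $g=a/f$. Given the trajectory, attach a label $\xi_s\in\{0,1\}$ to the chain as follows. At time $0$ and at each change of position, the label is drawn afresh, and equals $1$ with probability $g(X_s)$. At other times it is constant.

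Let $F$ be the stationary joint law of the positions before and after one application of $P$, restricted to pairs of distinct positions. Then $F\le c$, and the second marginal of $F$ is at most $\pi$. So $\int g(x)F(x,y)\,dx\le\min\{(aQ)(y),f(y)\}$. Counting the expected number of switches of the label from $1$ to $0$ gives
\begin{equation}\label{IneqSwitch}
\P[\xi_0=1,\xi_t=0]\le t\iint g(x)(1-g(y))F(x,y)\,dx\,dy\le t\int\min\{aQ,b\}.
\end{equation}

Next, let $p(x)=\P[N=0\mid X_0=x]$. For every measurable $A$,
\[
\int_Ap\,d\pi\le\P[X_0\in A,X_t\in A]\le\pi(A)^2+\rho\,\pi(A).
\]
As $\pi$ has no atoms, this forces $p\le\rho$ almost surely. The labels $\xi_0,\xi_t$ are equal when $N=0$ and conditionally independent otherwise. Therefore
\begin{align*}
\P[\xi_0=1,\xi_t=0]&=\E[g(X_0)(1-g(X_t))]-\int p\,g(1-g)\,d\pi\\
&\ge w(1-w)-\rho\Var_\pi(g)-\rho\int g(1-g)\,d\pi=(1-\rho)\,w(1-w).
\end{align*}
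Compare this with Inequality \eqref{IneqSwitch} at any $t$ for which $\rho\le e^{-1}$.
\end{proof}

\subsection{Construction of a Matching Rule}
We will accept jumps between components in proportion to the overlaps. This leaves a surplus of mass where the jumps land and a deficit where they start. To repair it, we use a continuous form of Gale's theorem on flows \cite{Gal57}.

\begin{lemma}[Existence of Flows]\label{LemmaFlow}
Let $0\le K\in L^1(\R^d\times\R^d)$ and $u\in L^1(\R^d)$. Suppose that $\int u=0$ and that $\int_Au\le K(A\times A^c)$ for all measurable $A$. Then $u=\dv H$ for some $0\le H\le K$.
\end{lemma}

\begin{proof}
See Appendix \ref{SecAppendix}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGeneric}]
For the lower bound, let $I$ attain $\Psi$ and apply Lemma \ref{LemmaLower} to $a=\sum_{i\in I}w_if_i$. The minimum of two nonnegative numbers is subadditive in each of them, so $\int\min\{aQ,b\}\le\sum_{i\in I,j\notin I}\psi_{ij}$. Also $w(1-w)\ge\frac12\min\{w,1-w\}$ and $1-e^{-1}>\frac12$. This gives $t_{\opt}\ge1/(4\Psi)$.

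For the upper bound we may assume that $\Psi>0$ and that $w_1$ is the largest weight.

\textbf{Part 1: A circulation on the labels.} Fix $i\ne1$ and let $s_i=4\Psi w_i/k^2$. If $I$ contains exactly one of $1$ and $i$, then $\sum_{j\in I,l\notin I}\psi_{jl}\ge\Psi w_i$. This sum has at most $k^2/4$ terms, so one of them is at least $s_i$. Hence the directed graph $\{(j,l):j\neq l,\ \psi_{jl}\ge s_i\}$ contains a simple path from $1$ to $i$ and a simple path from $i$ to $1$. Give both paths the weight $s_i$.

Having done this for all $i\neq1$, let $n_{jl}$ be the total weight of the paths that use $(j,l)$. Let $\lambda_{jl}=n_{jl}/\psi_{jl}$, with $\lambda_{jl}=0$ on unused edges. There are fewer than $2k$ paths, each enters and leaves a vertex at most once, and they pair up into closed walks. So for every $j$,
\begin{equation}\label{EqLabels}
\sum_l\lambda_{jl}\le2k,\qquad\sum_l\lambda_{lj}\le2k,\qquad\sum_ln_{jl}=\sum_ln_{lj}.
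\end{equation}

\textbf{Part 2: The flux.} For $j\ne l$ define
\[
G_{jl}(x,y)=w_jf_j(x)q(x,y)\min\Big\{1,\frac{w_lf_l(y)}{w_j(f_jQ)(y)}\Big\},
\]
with value $0$ where the denominator vanishes. Its total mass is $\psi_{jl}$, its first marginal is at most $w_jf_j$, and its second marginal is at most $w_lf_l$. Put $G=\sum_{j,l}\lambda_{jl}G_{jl}$ and
\[
u_j(x)=\sum_l\lambda_{lj}\int G_{lj}(y,x)\,dy-\sum_l\lambda_{jl}\int G_{jl}(x,y)\,dy .
\]
Then $\dv G=-\sum_ju_j$. By \eqref{EqLabels}, $G\le2kc$, $\int u_j=0$ and $|u_j|\le2kw_jf_j$. Applying Inequality \eqref{IneqLocal} to an indicator function,
\[
\int_Au_j\le2kw_j\min\{\pi_j(A),\pi_j(A^c)\}\le4kw_j\Var_{\pi_j}(\mathbf 1_A)\le4kTw_jM_j(A\times A^c).
\]
Lemma \ref{LemmaFlow} now provides $0\le H_j\le4kTw_jM_j$ with $\dv H_j=u_j$. Define
\[
F=\frac12\sum_jw_jM_j+\frac1{12kT}\Big(G+\sum_jH_j\Big).
\]
Both terms have zero divergence. Since $\sum_jw_jM_j\le c$ and $T\ge1$, both are at most $c/2$. So $F$ satisfies \eqref{EqFlux}.

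\textbf{Part 3: The Poincar\'e inequality.} Let $g\in L^2(\pi)$, and put $\bar g_j=\int g\,d\pi_j$ and $W=\sum_jw_j\Var_{\pi_j}(g)$. By Inequality \eqref{IneqLocal} and the definition of $F$,
\[
W\le2T\,\cE_F(g),\qquad\cE_G(g)\le12kT\,\cE_F(g).
\]
Integrate the inequality
\[
(\bar g_j-\bar g_l)^2\le3\big[(\bar g_j-g(x))^2+(g(x)-g(y))^2+(g(y)-\bar g_l)^2\big]
\]
against $\lambda_{jl}G_{jl}$ and sum over $j,l$. The bounds on the marginals of $G_{jl}$, together with \eqref{EqLabels}, give
\[
\sum_{j,l}n_{jl}(\bar g_j-\bar g_l)^2\le3\big[4kW+2\cE_G(g)\big]\le96kT\,\cE_F(g).
\]
By Cauchy-Schwarz along the paths, $\sum_{i\neq 1}s_i(\bar g_i-\bar g_1)^2\le k\sum_{j,l}n_{jl}(\bar g_j-\bar g_l)^2$. Consequently
\[
\Var_\pi(g)\le W+\sum_iw_i(\bar g_i-\bar g_1)^2\le\Big(2T+\frac{24k^4T}{\Psi}\Big)\cE_F(g).
\]
Taking $I=\{2\}$ and using $\psi_{2j}\le w_2\le\frac12$ shows that $\Psi\le k$, so $2T\le k^4T/\Psi$. The theorem follows from Inequality \eqref{IneqPoincare}.
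\end{proof}

\section{Low-Temperature Exponents}\label{SecLowTemp}

From now on the target $\pi_\sigma$ depends on a small parameter $\sigma$, and the proposal is
\[
Q_\sigma(x,\cdot)=\cN(x,h\sigma^2\,\mathrm{Id})
\]
for a fixed $h>0$. We write $D(x,y)=|x-y|^2/(2h)$, and usually drop $\sigma$ from the notation. No mixture form is needed in this section.

\begin{assumptions}\label{AssumLow}
The probability density of $\pi_\sigma$ is $f=e^{-V_\sigma/\sigma^2}$, where:
\begin{enumerate}
\item \textbf{Limiting Landscape:} The functions $V_\sigma:\R^d\to\R$ are continuous and converge locally uniformly to a function $U$ as $\sigma\to0$.
\item \textbf{Confining Tails:} There are $R\ge1$ and $0<\kappa<1$ such that, for all small $\sigma$, $V_\sigma$ is $C^1$ on $\{|x|>R\}$ and satisfies there
\[
\langle\nabla V_\sigma(x),x/|x|\rangle\ge\kappa\,(1+|\nabla V_\sigma(x)|).
\]
\end{enumerate}
\end{assumptions}

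Part \textbf{(2)} is a tail condition in the spirit of \cite{JH00}. Let $B$ be the closed ball of radius $R+1$ about the origin.

\begin{lemma}[Basic Estimates]\label{LemmaBasic}
Under Assumptions \ref{AssumLow}, $U\ge0$ and $U(x_*)=0$ for some $x_*$. Moreover:
\begin{enumerate}
\item If $O$ is an open set containing $x$, then $\pi(O)\ge e^{-(U(x)+o(1))/\sigma^2}$.
\item For each $L>0$, $\;c(\{(x,y):U(x)+D(x,y)\ge L\})\le e^{-(L-o(1))/\sigma^2}$.
\item There is $C<\infty$ such that $\int g^2d\pi\le2\int_Bg^2d\pi+C\,\cE_M(g)$ for all small $\sigma$ and all $g\in L^2(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{SecAppendix}.
\end{proof}

\subsection{The Optimal Exponent and a Rule That Attains It}
Give the jump from $x$ to $y$ the two costs
\[
J_{\MH}(x,y)=\max\{U(x),U(y)\}+D(x,y),\qquad J_{\opt}(x,y)=\max\{U(x)+D(x,y),\,U(y)\}.
\]
For $\bullet\in\{\MH,\opt\}$, let $L_\bullet(x,y)$ be the infimum of $\max_iJ_\bullet(z_i,z_{i+1})$ over all sequences $x=z_0,\dots,z_n=y$ with $n\ge1$. Define
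\[
E_\bullet=\sup_{x,y}\big[L_\bullet(x,y)-\max\{U(x),U(y)\}\big].
\]
These are analogues, with jumps allowed, of the critical depth of Holley and Stroock \cite{HS88}. Concatenating sequences, and finely subdividing the segment $[x,y]$, give
\begin{equation}\label{IneqLevels}
L_\bullet(x,z)\le\max\{L_\bullet(x,y),L_\bullet(y,z)\},\qquad L_\bullet(x,y)\le\max_{[x,y]}U .
\end{equation}
Since $U$ increases along rays outside $B$, passing through the origin shows that $0\le E_\bullet\le\max_BU$.

MH compares a proposed move with its reversal, that is, with the rest of a cycle of length two. The following rule uses longer cycles. Writing a stationary flux as a superposition of cycles is a classical idea; see \cite{Kal06}.

\begin{defn}[Cycle Rule]\label{DefCycle}
Fix a positive continuous probability density $\nu$ on $\R^d$ that does not depend on $\sigma$, and put $r(x,y)=c(x,y)/(\nu(x)\nu(y))$. Given the current point $x_0$ and the proposal $x_1$:
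\begin{enumerate}
\item Choose $n\ge2$ with probability $2^{1-n}$. Draw $x_2,\dots,x_{n-1}$ independently from $\nu$, and set $x_n=x_0$.
\item Move to $x_1$ with probability
\[
\frac{\min_{0\le i<n}r(x_i,x_{i+1})}{r(x_0,x_1)},
\]
and otherwise stay at $x_0$.
\end{enumerate}
\end{defn}

The rule needs neither the normalizing constant nor the locations of the modes, and it uses one auxiliary point on average. To see that it preserves $\pi$, let
\[
\Gamma_n(x_0,\dots,x_{n-1})=\min_{0\le i<n}r(x_i,x_{i+1})\prod_{i=0}^{n-1}\nu(x_i),\qquad F_n(x_0,x_1)=\int\Gamma_n\,dx_2\cdots dx_{n-1}.
\]
The flux of the rule is $F_{\mathrm{cyc}}=\sum_{n\ge2}2^{1-n}F_n$. As $\Gamma_n$ is invariant under cyclic shifts, the two marginals of $F_n$ agree, so $\dv F_{\mathrm{cyc}}=0$. Note also that $F_2=M$, so $F_{\mathrm{cyc}}\ge M/2$. Let $t_{\mathrm{cyc}}$ be the relaxation time of this rule.

\begin{thm}[Exact Exponents]\label{ThmExponent}
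Under Assumptions \ref{AssumLow},
\[
\lim_{\sigma\to0}\sigma^2\log t_{\opt}=\lim_{\sigma\to0}\sigma^2\log t_{\mathrm{cyc}}=E_{\opt},\qquad\lim_{\sigma\to0}\sigma^2\log t_{\MH}=E_{\MH}.
\]
\end{thm}

\begin{proof}
\textbf{Part 1: Lower bounds.} Relaxation times are at least $\frac12$, so we may assume $E_\bullet>0$. Take any $x,y,L$ with
\[
u:=\max\{U(x),U(y)\}<L<L_\bullet(x,y).
\]
It suffices to show that $t_\bullet\ge e^{(L-u-o(1))/\sigma^2}$. Split the open set $\{U<L\}$ into
\[
A=\{z:L_\bullet(x,z)<L\},\qquad A'=\{U<L\}\setminus A .
\]
By \eqref{IneqLevels}, any ball inside $\{U<L\}$ lies entirely in $A$ or entirely in $A'$, so both sets are open. Since $x\in A$ and $y\in A'$, Lemma \ref{LemmaBasic}(1) shows that both have probability at least $e^{-(u+o(1))/\sigma^2}$.

Suppose $\bullet=\opt$, and let $S=(A')^c$. We claim that $U(z)+D(z,z')\ge L$ for all $z\in S$ and $z'\in A'$. This is clear if $U(z)\ge L$. Otherwise $z\in A$, so $J_{\opt}(z,z')\ge L$, and the claim follows from $U(z')<L$. Now take $a=f\mathbf 1_S$ and $b=f\mathbf 1_{A'}$. By Lemma \ref{LemmaBasic}(2),
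\[
\int\min\{aQ,b\}\le c(S\times A')\le e^{-(L-o(1))/\sigma^2},
\]
while $\pi(S)\pi(A')\ge\frac12\min\{\pi(A),\pi(A')\}$. Lemma \ref{LemmaLower} gives the bound on $t_{\opt}$.

Suppose $\bullet=\MH$. Then $J_{\MH}(z,z')\ge L$ on $A\times A^c$, so one of $(z,z')$ and $(z',z)$ lies in the set in Lemma \ref{LemmaBasic}(2). Hence $\cE_M(\mathbf 1_A)=M(A\times A^c)\le2e^{-(L-o(1))/\sigma^2}$. The bound follows from $t_{\MH}\ge\Var_\pi(\mathbf 1_A)/\cE_M(\mathbf 1_A)$.

\textbf{Part 2: Comparing a point with $x_*$.} Let $(F,E)$ be either $(F_{\mathrm{cyc}},E_{\opt})$ or $(M,E_{\MH})$. Fix $\eta>0$ and write $\Lambda=e^{(E+2\eta)/\sigma^2}$. We show that every $z\in B$ admits constants $\rho_z,C_z>0$ such that, for all small $\sigma$ and all $g\in L^2(\pi)$,
\begin{equation}\label{IneqPatch}
\int_{B(z,\rho_z)}\int_{B(x_*,\rho_z)}(g(x)-g(y))^2f(x)\,dy\,dx\le C_z\Lambda\,\cE_F(g).
\end{equation}

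Consider the cycle rule. Both $L_{\opt}(z,x_*)$ and $L_{\opt}(x_*,z)$ are at most $U(z)+E$. So there is a closed sequence $z=z_0,\dots,z_p=x_*,\dots,z_n=z_0$, with $1\le p<n$, such that
\[
U(z_i)+D(z_i,z_{i+1})<U(z_0)+E+\eta\qquad(0\le i<n).
\]
By continuity, for some $\rho_z>0$ these inequalities remain true for all $(x_0,\dots,x_{n-1})$ in $\prod_{i<n}B(z_i,\rho_z)$, with $x_n=x_0$. On these balls $V_\sigma\to U$ uniformly and $\nu$ is bounded above and below. Thus $\Gamma_n\ge f(x_0)/\Lambda$ on their product for small $\sigma$. On the other hand, Cauchy-Schwarz and cyclic invariance give
\[
\int(g(x_0)-g(x_p))^2\,\Gamma_n\le p\sum_{i<p}\int(g(x_i)-g(x_{i+1}))^2\,\Gamma_n=2p^2\cE_{F_n}(g)\le2^np^2\cE_F(g).
\]
Restricting the first integral to the product of balls proves \eqref{IneqPatch}.

For MH, choose $z=z_0,\dots,z_p=x_*$ with $J_{\MH}(z_i,z_{i+1})<U(z_0)+E+\eta$ for all $i<p$. As before, for some $\rho_z>0$ and all small $\sigma$ we have $M(x_i,x_{i+1})\ge f(x_0)/\Lambda$ on $\prod_{i\le p}B(z_i,\rho_z)$. Integrating
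\[
f(x_0)(g(x_0)-g(x_p))^2\le p\Lambda\sum_{i<p}M(x_i,x_{i+1})(g(x_i)-g(x_{i+1}))^2
\]
over this product again proves \eqref{IneqPatch}.

\textbf{Part 3: Upper bounds.} Cover $B$ by finitely many of the balls $B(z,\rho_z)$. Let $\rho$ be the smallest of their radii, and $\bar g$ the Lebesgue average of $g$ over $B(x_*,\rho)$. By Jensen's inequality and \eqref{IneqPatch},
\[
\int_B(g-\bar g)^2d\pi\le C'\Lambda\,\cE_F(g),
\]
where $C'$ does not depend on $\sigma$ or $g$. Apply Lemma \ref{LemmaBasic}(3) to $g-\bar g$ and recall that $M\le2F$. This yields $\Var_\pi(g)\le2(C'\Lambda+C)\,\cE_F(g)$. By Inequality \eqref{IneqPoincare}, the rule with flux $F$ has $\limsup\sigma^2\log t_{\rel}\le E+2\eta$. Since $\eta$ is arbitrary and $t_{\opt}\le t_{\mathrm{cyc}}$, the proof is complete.
\end{proof}

\subsection{The Largest Possible Gain}
On the exponential scale, no rule does better than the square root of the MH relaxation time. This resembles the square-root limit for lifted chains \cite{CLP99}, but the cause is different. A lift keeps the conductance, whereas here the conductance itself improves.

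\begin{thm}[Square-Root Law]\label{ThmSquareRoot}
Under Assumptions \ref{AssumLow}, $\;\frac12E_{\MH}\le E_{\opt}\le E_{\MH}$.
\end{thm}

\begin{proof}
The second inequality holds because $J_{\opt}\le J_{\MH}$. For the first, write $E=E_{\opt}$, and fix $\eta>0$ and $x\ne x_*$. Take a sequence from $x$ to $x_*$ along which $J_{\opt}<U(x)+E+\eta$. Stop it at the first point $x'$ that either equals $x_*$ or has $U(x')\le U(x)-\eta$. Each jump $(z,z')$ up to that point has $U(z)>U(x)-\eta$, and therefore $D(z,z')<E+2\eta$. It follows that
\[
J_{\MH}(z,z')\le J_{\opt}(z,z')+D(z,z')<U(x)+2E+3\eta .
\]
If $x'\ne x_*$, repeat the construction from $x'$. Since $U\ge0$, we reach $x_*$ after finitely many rounds, and the displayed bound holds in all of them. Letting $\eta\to0$ gives $L_{\MH}(x,x_*)\le U(x)+2E$, which is also true for $x=x_*$. As $L_{\MH}$ is symmetric, \eqref{IneqLevels} gives $L_{\MH}(x,y)\le\max\{U(x),U(y)\}+2E$ for all $x,y$.
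\end{proof}

\section{Application to Gaussian Mixtures}\label{SecAppl}

Fix $k\ge2$, positive weights $w_i$ summing to one, distinct means $\mu_i\in\R^d$ and positive definite matrices $\Sigma_i$. Let
\begin{equation}\label{EqMixture}
\pi_\sigma=\sum_{i=1}^kw_i\,\cN(\mu_i,\sigma^2\Sigma_i),\qquad U_i(x)=\tfrac12\langle x-\mu_i,\Sigma_i^{-1}(x-\mu_i)\rangle .
\end{equation}
Assumptions \ref{AssumLow} hold with $U=\min_iU_i$. Indeed, $V_\sigma-U=O(\sigma^2\log(1/\sigma))$ uniformly. Also, $\nabla V_\sigma(x)$ is a convex combination of the vectors $\Sigma_i^{-1}(x-\mu_i)$, so for large $|x|$ its norm and its radial component are both of order $|x|$, uniformly in $\sigma$.

We give two results and then prove them together. The first finds the order of $t_{\opt}$, including the polynomial factor, for spherical components.

\begin{thm}\label{ThmSpherical}
Suppose that $\Sigma_i=\mathrm{Id}$ for all $i$, and let $\Delta=\max_I\min_{i\in I,j\notin I}|\mu_i-\mu_j|$. Then
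\[
t_{\opt}\asymp\frac1\sigma\exp\Big(\frac{\Delta^2}{2(1+\sqrt{1+h})^2\sigma^2}\Big),\qquad
t_{\MH}=\exp\Big(\frac{\Delta^2+o(1)}{2(4+h)\sigma^2}\Big).
\]
In particular, for the example \eqref{EqProto}, $\;t_{\opt}\asymp\sigma^{-1}e^{(6-4\sqrt2)/\sigma^2}$ and $t_{\MH}=e^{(2/5+o(1))/\sigma^2}$.
\end{thm}

The second shows that there is always an exponential gain, and that it can approach the limit set by Theorem \ref{ThmSquareRoot}.

\begin{thm}\label{ThmAllGaussians}
For every mixture \eqref{EqMixture} and every $h>0$, we have $E_{\opt}<E_{\MH}$. For $h=1$ and every $\epsilon>0$, there is such a mixture with $d=2$ and $k=4$ for which $E_{\opt}<(\frac12+\epsilon)E_{\MH}$.
\end{thm}

\begin{remark}\label{RemCorrection}
Theorems 1 and 2 of \cite{MPS18}, in the 2018 arXiv version, give the MH exponent of \eqref{EqProto} as $\frac12$. The proof of their Theorem 1 uses the bound $(1+x)^2+(y-x)^2\ge1$ for $x<0<y$. This fails at $(x,y)=(-\frac15,\frac15)$, where the left side is $\frac45$ and the move is accepted with probability one. The correct exponent is $\frac25$.
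\end{remark}

We first reduce the exponents to pairs of components. For $i\ne j$, define
\[
\ell^{\MH}_{ij}=\min_{x,y}\big[\max\{U_i(x),U_j(y)\}+D(x,y)\big],\qquad
\ell^{\opt}_{ij}=\min_{x,y}\max\{U_i(x)+D(x,y),U_j(y)\}.
\]
The minima are attained, since $U_i$ and $U_j$ tend to infinity.

\begin{lemma}\label{LemmaPairs}
For $\bullet\in\{\MH,\opt\}$, we have $E_\bullet=\max_I\min_{i\in I,j\notin I}\ell^\bullet_{ij}$.
\end{lemma}

\begin{proof}
Call the right side $\ell$, and let $I$ attain it. Take $i\in I$, $j\notin I$ and any sequence from $\mu_i$ to $\mu_j$. Label each of its points $z$ by an index $l$ with $U(z)=U_l(z)$. The endpoints get the labels $i$ and $j$, so some jump goes from a label in $I$ to a label outside $I$. That jump costs at least $\ell$. As $U(\mu_i)=U(\mu_j)=0$, we get $E_\bullet\ge\ell$.

Conversely, $U\le U_i\le U_i(x)$ on the segment $[\mu_i,x]$. By \eqref{IneqLevels}, both $L_\bullet(\mu_i,x)$ and $L_\bullet(x,\mu_i)$ are at most $U_i(x)$. Passing through a minimizing pair $(x,y)$ then gives $L_\bullet(\mu_i,\mu_j)\le\ell^\bullet_{ij}$. The directed graph $\{(i,j):\ell^\bullet_{ij}\le\ell\}$ has an edge out of every $I$, so it is strongly connected, and $L_\bullet(\mu_i,\mu_j)\le\ell$ for all $i,j$. Thus $L_\bullet(x,y)\le\max\{U(x),\ell,U(y)\}$ for all $x,y$, and $E_\bullet\le\ell$.
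\end{proof}

\begin{lemma}\label{LemmaDirection}
Let $v$ be a unit vector, and put $a=\langle v,\Sigma_iv\rangle^{1/2}$, $b=\langle v,\Sigma_jv\rangle^{1/2}$ and $s=|\langle v,\mu_j-\mu_i\rangle|$. Then
\[
\ell^{\MH}_{ij}\ge\frac{s^2}{2((a+b)^2+h)},\qquad\ell^{\opt}_{ij}\ge\frac{s^2}{2(\sqrt{a^2+h}+b)^2}.
\]
Both are equalities if $v$ is parallel to $\mu_j-\mu_i$ and is an eigenvector of $\Sigma_i$ and of $\Sigma_j$.
\end{lemma}

\begin{proof}
Abbreviate $U_i=U_i(x)$, $U_j=U_j(y)$ and $D=D(x,y)$. Splitting $\mu_j-\mu_i$ at $x$ and $y$ gives
\begin{equation}\label{IneqThreePieces}
s\le a\sqrt{2U_i}+\sqrt{2hD}+b\sqrt{2U_j}.
\end{equation}
By Cauchy-Schwarz, the right side is at most each of
\[
\sqrt{(a+b)^2+h}\,\sqrt{2(\max\{U_i,U_j\}+D)},\qquad\sqrt{a^2+h}\,\sqrt{2(U_i+D)}+b\sqrt{2U_j}.
\]
This proves the two bounds. In the last case of the lemma, \eqref{IneqThreePieces} is an equality whenever $\mu_i,x,y,\mu_j$ lie on a line in this order. The remaining steps are equalities if the three pieces have lengths in the ratio $a(a+b):h:b(a+b)$ for the first bound, and $a^2:h:b\sqrt{a^2+h}$ for the second.
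\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSpherical}]
Lemmas \ref{LemmaPairs} and \ref{LemmaDirection}, with $a=b=1$, give $E_{\MH}=\Delta^2/(2(4+h))$. The formula for $t_{\MH}$ follows from Theorem \ref{ThmExponent}.

For $t_{\opt}$ we use Theorem \ref{ThmGeneric}. By scaling, the MH relaxation time for the single Gaussian $\cN(\mu_i,\sigma^2\mathrm{Id})$ does not depend on $\sigma$. It is finite by Theorem \ref{ThmExponent} applied to that Gaussian. So Assumptions \ref{AssumMix} hold with a constant $T$, and $t_{\opt}\asymp1/\Psi$.

Put $\gamma=\sqrt{1+h}$. Up to constant factors, $\psi_{ij}$ is the integral of the minimum of the densities of $\cN(\mu_i,\gamma^2\sigma^2\mathrm{Id})$ and $\cN(\mu_j,\sigma^2\mathrm{Id})$. Let $\tau=|\mu_i-\mu_j|/(1+\gamma)$, and let $y_*$ be the point of $[\mu_i,\mu_j]$ at distance $\gamma\tau$ from $\mu_i$ and $\tau$ from $\mu_j$. Cut $\R^d$ by the hyperplane through $y_*$ orthogonal to this segment. On each side, bound the minimum by the density whose mean lies on the other side. The integral is then at most
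\[
2\,\P[\cN(0,1)>\tau/\sigma]\asymp\sigma e^{-\tau^2/(2\sigma^2)}.
\]
For a matching lower bound, take the box centred at $y_*$ with side $\sigma^2$ along the segment and side $\sigma$ in the other $d-1$ directions. It has volume $\sigma^{d+1}$, and both densities are of order $\sigma^{-d}e^{-\tau^2/(2\sigma^2)}$ on it. Hence
\[
\psi_{ij}\asymp\sigma\exp\Big(-\frac{|\mu_i-\mu_j|^2}{2(1+\gamma)^2\sigma^2}\Big),\qquad\text{and so}\qquad
\Psi\asymp\sigma\exp\Big(-\frac{\Delta^2}{2(1+\gamma)^2\sigma^2}\Big).
\]
In the example \eqref{EqProto} we have $\Delta=2$ and $h=1$, and $2/(1+\sqrt2)^2=6-4\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmAllGaussians}]
By Lemma \ref{LemmaPairs}, the first claim follows if $\ell^{\opt}_{ij}<\ell^{\MH}_{ij}$ for all $i\ne j$. Let $(x,y)$ attain $\ell=\ell^{\MH}_{ij}$, which is positive because $\mu_i\ne\mu_j$. If $x=y$, the pair $(x+t(\mu_i-x),\,x+t(\mu_j-x))$ would cost $(1-t)^2\ell+t^2D(\mu_i,\mu_j)$, which is less than $\ell$ for small $t>0$. So $x\ne y$, and hence
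\[
U_j(y)<\ell,\qquad U_i(x)+D(x,y)\le\ell .
\]
Moving $y$ slightly towards $x$ keeps the first inequality and makes the second strict. Thus $\ell^{\opt}_{ij}<\ell$.

For the second claim we arrange four thin Gaussians in a pinwheel. Let $0<\delta<1$, take equal weights, and set
\begin{gather*}
\mu_1=(0,0),\qquad\mu_2=(1,0),\qquad\mu_3=(1,1),\qquad\mu_4=(0,1),\\
\Sigma_1=\Sigma_3=\diag(\delta^2,1),\qquad\Sigma_2=\Sigma_4=\diag(1,\delta^2).
\end{gather*}
Each component is elongated towards its predecessor in the cycle $1\to2\to3\to4\to1$. For each edge of this cycle, the equality case of Lemma \ref{LemmaDirection} applies with $s=1$, $a=\delta$ and $b=1$. Some edge of the cycle leaves every $I$, so
\[
E_{\opt}\le\frac1{2(\sqrt{1+\delta^2}+1)^2}\le\frac18 .
\]
On the other hand, every pair $i\ne j$ admits a coordinate vector $v$ with $s=1$ and $a+b\le1+\delta$. Indeed, we can take $a+b=1+\delta$ for adjacent corners and $a+b=2\delta$ for opposite corners. Therefore
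\[
E_{\MH}\ge\frac1{2((1+\delta)^2+1)},
\]
and the right side tends to $\frac14$ as $\delta\to0$.
\end{proof}

\appendix

\section{Technical Lemmas for Theorems \ref{ThmGeneric} and \ref{ThmExponent}}\label{SecAppendix}

\begin{proof}[Proof of Lemma \ref{LemmaFlow}]
The set $\{H:0\le H\le K\}$ is convex, closed and dominated by an integrable function, so it is weakly compact in $L^1$. Its image under the bounded linear map $\dv$ is convex and weakly compact in $L^1(\R^d)$. If $u$ were outside this image, the Hahn-Banach theorem would give $g\in L^\infty$ with
\[
\int gu>\sup_{0\le H\le K}\iint(g(x)-g(y))H(x,y)\,dx\,dy=\iint(g(x)-g(y))_+K(x,y)\,dx\,dy .
\]
Since $\int u=0$, we can add a constant to $g$ and assume $g\ge0$. But then
\[
\int gu=\int_0^\infty\Big(\int_{\{g>s\}}u\Big)ds\le\int_0^\infty K(\{g>s\}\times\{g\le s\})\,ds=\iint(g(x)-g(y))_+K(x,y)\,dx\,dy,
\]
which is a contradiction.
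\end{proof}

\begin{proof}[Proof of Lemma \ref{LemmaBasic}]
For small $\sigma$, the functions $V_\sigma$ are uniformly bounded on $B$ and grow at rate at least $\kappa$ along rays outside $B$. So $V_\sigma(x)\ge\kappa|x|-C_0$ for a constant $C_0$, and the continuous function $U$ obeys the same bound. In particular, for each $L>0$ there is $R_L$ such that, for small $\sigma$,
\begin{equation}\label{IneqTight}
c(\{(x,y):|x|>R_L\text{ or }|x-y|>R_L\})\le e^{-L/\sigma^2}.
\end{equation}

Part (1) follows by integrating $f$ over arbitrarily small balls about $x$, and it implies $U\ge0$. On the complement of the set in \eqref{IneqTight}, which is compact, we have $c(x,y)=e^{-(U(x)+D(x,y)+o(1))/\sigma^2}$ uniformly. This proves Part (2). The function $U$ attains its minimum. If that minimum were positive, Part (2) with $L=\min U$ would contradict the fact that $c$ has total mass one.

For Part (3), take $\sigma\le\kappa/16$. Given $x\notin B$, let $v=x/|x|$ and $A_x=B(x-\sigma v,\kappa\sigma/4)$, and let $\omega$ be the common volume of these balls. If $y\in A_x$, then $x-y=\sigma(v+v')$ with $|v'|\le\kappa/4$, so $|x-y|\le2\sigma$. Every $z\in[x,y]$ has $|z|>R$ and $|z/|z|-v|\le4\sigma\le\kappa/4$. By Part \textbf{(2)} of Assumptions \ref{AssumLow},
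\[
\langle\nabla V_\sigma(z),v+v'\rangle\ge\kappa(1+|\nabla V_\sigma(z)|)-\tfrac\kappa2|\nabla V_\sigma(z)|\ge\kappa .
\]
Integrating along the segment gives $f(x)\le e^{-\kappa/\sigma}f(y)$. In particular
\[
M(x,y)=f(x)q(x,y)\ge\frac{f(x)}{C_1\omega},
\]
where $C_1$ depends only on $d$, $h$ and $\kappa$.

Now average the inequality $g(x)^2\le2(g(x)-g(y))^2+2g(y)^2$ over $y\in A_x$, and integrate against $f(x)\,dx$ on $B^c$. For each $y$, the set $\{x:y\in A_x\}$ lies within distance $2\sigma$ of $y$, so its volume is at most $(8/\kappa)^d\omega$. We obtain
\[
\int_{B^c}g^2d\pi\le4C_1\,\cE_M(g)+2(8/\kappa)^de^{-\kappa/\sigma}\int g^2d\pi .
\]
The last coefficient is at most $\frac12$ for small $\sigma$, and Part (3) follows with $C=8C_1$.
\end{proof}

\end{document}
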